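# CLASSIC Learning with Few Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier and Pitt (1996) showed that CLASSIC descriptions can be learned in polynomial time from membership and equivalence queries, and that the equivalence queries cannot be dropped. Their algorithm may consume a number of counterexamples linear in the size of the target. We ask which part of a description makes counterexamples necessary, and find that it is the SAME-AS statements. Given a bound on its size, the graph of a description with $r$ such statements can be learned in deterministic polynomial time with $O(r\log r)$ counterexamples, however large it is. Conversely, every learner that makes polynomially many membership queries needs $\Omega(r\log r)$ counterexamples, even if it is randomized and may conjecture arbitrary sets. We also determine the joint dependence on $r$ and on the size, except in one narrow range. In the PAC model with membership queries, the number of random examples becomes independent of the size of the target.

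**Keywords:** Description logic, CLASSIC, equivalence queries, membership queries, prefix codes, free algebras

## 1. Introduction

An expert who is teaching a concept can be asked to classify a description, or to find a fault in a conjecture. The second request is the more demanding, and in on-line learning each such fault is a mistake already made. It is therefore natural to ask how few counterexamples an efficient learner can manage with.

For the description logic CLASSIC, Frazier and Pitt (1996) bound this number in terms of the size of the target. They also prove that it cannot be zero, and their hard targets consist almost entirely of SAME-AS statements, which assert that two chains of attributes lead to the same individual. A description may, however, be very large and contain only a few of these statements. Is the number of counterexamples governed by the size of the description, or by the number of equalities in it? We show that the equalities govern it, at a logarithmic price each.

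### 1.1. Descriptions and Equivalence Graphs

Like Frazier and Pitt, we identify a description with its graph (Borgida & Patel-Schneider, 1994; Cohen & Hirsh, 1994). Until Section 4, all symbols of the alphabet $\Sigma$ are attributes and vertices are unlabeled.

An *equivalence graph*, or simply a graph, is a finite rooted directed graph with edges labeled from $\Sigma$. Every vertex is reachable from the root, and the edges leaving a vertex have distinct labels. The *size* $|G|$ counts vertices and edges together.

We write $G_1\to G_2$ if there is a homomorphism from $G_1$ to $G_2$ preserving the root and the labels. There is at most one. It exists exactly when every string that can be read from the root of $G_1$ can be read in $G_2$, and strings that end together in $G_1$ end together in $G_2$. This is what it means for $G_1$ to *subsume* $G_2$.

The *rank* of a graph is its number of edges, minus its number of vertices, plus one. The graph of a description with $r$ SAME-AS statements has rank at most $r$. Indeed, it arises from a tree by identifying $r$ pairs of vertices and then merging equally labeled edges with a common tail, and merging never raises the rank. Conversely, a graph of rank $r$ can be described with $r$ such statements, one for each edge outside a spanning tree directed away from the root.

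### 1.2. Learning Protocols

The target is a graph $G_*$ of size at most $n$ and rank at most $r$, where $n\ge4$ and $1\le r\le n$. A graph $G$ is a *positive example* if $G_*\to G$. The learner is given $n$ and may ask the two queries of Angluin (1988).

- A *membership query* asks whether a graph is positive.
- An *equivalence query* proposes a hypothesis. If the hypothesis is wrong, the teacher returns a *counterexample*, which may be any graph that it misclassifies.

Time is measured against $n$, $|\Sigma|$, and the size of the largest counterexample so far. Logarithms are to base 2.

### 1.3. Summary of Results

Sections 2 and 3 give a deterministic polynomial-time algorithm, and Section 5 gives a lower bound for all learners that make polynomially many membership queries. For any fixed $\epsilon>0$ they yield the following.

| Number of SAME-AS statements | Counterexamples needed |
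|---|---|
| $r\le \log n/\log\log n$ | $\Theta(r)$ |
| $(\log n)^{1+\epsilon}\le r\le\sqrt n$ | $\Theta(r\log r)$ |
| $\sqrt n\le r\le n$ | $\Theta(r\log(2n/r))$ |

The lower bounds hold up to an additive 1, with constants that depend on the degree of the polynomial. Between the first two ranges, our bounds differ by a factor $O(\log\log n)$. As a function of $r$ alone, the answer is $\Theta(r\log r)$. Section 4 extends the algorithm to non-functional roles, to vertex labels, and to the PAC model.

### 1.4. Comparison to Previous Results

Frazier and Pitt multiply their hypothesis by each counterexample and prune the product with membership queries. We keep both steps. By themselves these steps can consume linearly many counterexamples even when the target is a path, since the teacher may return longer and longer paths that end in a loop. The related algorithm of ten Cate et al. (2013) for schema mappings is also bounded in terms of target size. We know of no earlier bound in terms of the rank.

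Bshouty et al. (1996) studied the minimization of equivalence queries for several classes, and Balcázar et al. (1994) studied it for finite automata. For automata, polynomially many membership queries save a logarithmic factor. Here they remove the dependence on size altogether.

Some related classes need no counterexamples. Funk et al. (2022) show this for tree-shaped queries under certain ontologies, given an initial positive example. Ten Cate and Dalmau (2021) show it for conjunctive queries in which every cycle passes through a distinguished element. The targets in our lower bound have this last property. They are hard because attributes must be functions in the examples as well.

Our counting argument is a quantitative relative of the Takahasi–Higman theorem that ascending chains of subgroups of bounded rank in a free group are finite (see Kapovich & Myasnikov, 2002). Other borrowed tools are credited where they appear.

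## 2. Learning Unlabeled Equivalence Graphs

We use two operations from Frazier and Pitt. The product $G\times H$ runs both graphs in parallel from their roots, and a graph maps to it exactly when it maps to both. For positive $G$, the procedure **Prune**$(G)$ deletes every edge whose removal leaves a positive example, at the cost of one membership query per edge. Since homomorphisms are unique, it returns the image of $G_*$ in $G$.

**Definition 1** *An* image *is a graph onto whose vertices and edges $G_*$ maps. An image $H'$* refines *an image $H$ if $H'\to H$ and $H'$ has more vertices than $H$. A graph $G$ is* useful *for $H$ if $G$ is positive and $H\not\to G$.*

If $G$ is useful for $H$, then **Prune**$(G\times H)$ refines $H$. For it maps onto $H$, and were this map one-to-one on vertices it would be an isomorphism, giving $H\to G$. Every counterexample to an image is useful for it, because an image subsumes only positive examples.

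The algorithm, shown in Figure 1, tries two lists of candidates before it asks the teacher for a useful graph.

```
Learn(n)
1  H := Prune(the one-vertex graph with a loop for every symbol)
2  While some G in Splits(H) or Guesses(H, n) is useful for H
3      H := Prune(G × H)
4  If an equivalence query on H returns a counterexample G
5      H := Prune(G × H), and go to line 2
6  Return H
```

*Figure 1.* The learning algorithm. Testing a candidate in line 2 takes one membership query.

**Definition 2** *A* junction *is the root or a vertex of in-degree at least two, and an* entry *is an edge into a junction. A* frame *is a set $N$ of vertices containing all junctions. A* segment *is a nonempty path from $N$ to $N$ with no interior vertex in $N$.*

A vertex outside a frame has exactly one incoming edge. So every edge into $N$ is the last edge of exactly one segment, and no segment repeats an edge. Every path from $N$ to $N$ factors uniquely into segments.

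For an entry $e$ of $H$, let $H_e$ be the graph that follows $H$ and also remembers whether the last edge traversed was $e$. This is an in-splitting in the sense of symbolic dynamics (Lind & Marcus, 1995). The list **Splits**$(H)$ consists of the graphs $H_e$.

For the analysis we *mark* some vertices of $G_*$. Its rank is the in-degree of the root plus the sum of (in-degree $-\,1$) over the other vertices. So it has at most $r+1$ junctions and $2r$ entries. Mark the junctions. Next put $L=\lceil n/r\rceil$, classify the other vertices by their distance from the preceding junction modulo $L$, and mark the smallest of the $L$ classes. There are now at most $2r+1$ marked vertices, entered by at most $3r$ edges. They form a frame whose segments have length at most $L$.

**Definition 3** *The* stations *of an image $H$ are the images of the marked vertices. Its* gates *are the images of the edges into marked vertices. $H$ is* tight *if its stations form a frame and every edge into a station is a gate.*

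The learner does not know the stations. It can nevertheless make its hypothesis tight.

LEMMA 1 *If no graph in* **Splits**$(H)$ *is useful for the image $H$, then $H$ is tight.*

**Proof:** Let $e$ be an entry of $H$. Its head is reached by a path that ends with $e$ and by one, possibly empty, that does not. Hence $H\not\to H_e$.

Suppose that $e$ is not a gate, and take two paths from the root of $G_*$ to the same vertex. If that vertex is a junction, then neither path ends with an edge lying over $e$. If it is not, then both end with the same edge. In either case they end together in $H_e$. So $H_e$ is useful, contrary to assumption.

Thus every entry is a gate, and every junction is a station. A station that is not a junction is the image of a marked vertex other than the root, so its only incoming edge is a gate too. ■

**Definition 4** *Let $H'$ refine $H$. Frames $N'$ of $H'$ and $N$ of $H$ are* matched *if the map $H'\to H$ takes $N'$ bijectively to $N$, and the edges into $N'$ bijectively to the edges into $N$.*

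Given matched frames, regard the segments of $H$ as the *letters* of an alphabet $A$. For $a\in A$, let $a'$ be the segment of $H'$ whose last edge lies over the last edge of $a$. The image of $a'$ in $H$ factors into a word
$$w_a=u_a\,a,\qquad u_a\in A^*.$$
Call $a$ *changed* if $u_a$ is not the empty word $\varepsilon$.

LEMMA 2 *No word $w_a$ is a prefix of another. If $a$ is changed, then so is the first letter of $w_a$. At least one letter is changed.*

**Proof:** If $w_b$ is a prefix of $w_a$, then $b'$ and $a'$ start at vertices of $N'$ with the same image, hence at the same vertex. Labels determine paths, so $b'$ is an initial part of $a'$. It ends in $N'$, so $b=a$. The second assertion follows, since an unchanged first letter $b$ would make $w_b=b$ a proper prefix of $w_a$.

Suppose that no letter is changed. Then every path from the root of $H$ to a vertex of $N$ lifts to a path ending at the partner of that vertex in $N'$. Any other path from the root consists of such a path and a remainder that is determined by its end vertex. So $H'\to H$ is one-to-one, which is a contradiction. ■

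A refinement between tight images is *regular* if both have the same number of stations and the same number of gates. Their stations are then matched frames. With $|a|$ denoting the number of edges of $a$, the *gain* of a regular refinement is
$$\Delta=\sum_{a\in A}\log\frac{|a'|}{|a|}.$$

The next lemma says that a refinement of small gain can be anticipated without a counterexample. We prove it in Section 3, after deriving the theorem. Put $\lambda=\log(2r)+\log\log n$.

LEMMA 3 *There is a procedure that decodes $H$, $n$, and a string of $m$ bits into a graph mapping to $H$, in time polynomial in $n$ and $2^m$, with the following property. If $H$ has a regular refinement of gain $\Delta$, then some string of*
$$O\big(\log n+\Delta+\lambda\min\{\Delta,r\}\big)$$
*bits is decoded into a graph useful for $H$.*

The list **Guesses**$(H,n)$ contains the decodings of all strings of at most $C\log n$ bits, for a large enough absolute constant $C$.

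THEOREM 1 **Learn** *identifies $G_*$ in polynomial time and receives*
$$O\big(r\log(2\min\{r,\,n/r\})\big)$$
*counterexamples. It receives $O(r)$ if $r\le\log n/\log\log n$. If* **Guesses** *is omitted, the algorithm does not need $n$ and receives $O(r\log(2n/r))$ counterexamples.*

**Proof:** Each update adds a vertex to an image of $G_*$, so there are fewer than $n$ updates. Both lists can be built in polynomial time. This proves correctness and the time bound.

By Lemma 1, the hypotheses submitted in line 4 are tight. Each counterexample accounts for one step from such a hypothesis to the next, which refines it. The total number of stations and gates never decreases and lies between $1$ and $5r+1$. So at most $5r$ steps are not regular.

To count the others, let $e$ be an edge into a marked vertex. Walk backward in $G_*$, starting with $e$, until the first vertex whose image in $H$ is a station. Let $\ell_H(e)$ be the number of edges traversed. It lies between $1$ and $L$, and it never decreases under refinement. For tight $H$ it is the length of the segment ending with the image of $e$. Therefore
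$$\Phi(H)=\sum_e\log\ell_H(e)$$
is nondecreasing, lies between $0$ and $3r\log L$, and grows in a regular step by at least the gain of that step.

Every gain is at least 1. To see this, let $a$ be a shortest changed letter. The first letter of $u_a$ is also changed, so $|a'|\ge2|a|$. This proves the last assertion of the theorem.

Now let $\theta=\log n$ if $r\le\log n/\log\log n$, and $\theta=(\log n)/\lambda$ otherwise. In the first case $r\lambda=O(\log n)$. So in both cases the bound of Lemma 3 is $O(\log n)$ whenever $\Delta\le\theta$. A hypothesis is submitted only when no guess is useful. Hence every regular step has gain above $\theta$, and there are at most $3r(\log L)/\theta$ of them.

In the first case this number is at most $3r$. In the second case $\lambda=O(\log 2r)$, and the number is
$$O\left(\frac{r\,\log(2r)\,\log(2n/r)}{\log n}\right).$$
Each logarithm in the numerator is $O(\log n)$, which gives the stated bound. ■

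## 3. Anticipating a Counterexample

A refinement of small gain may change nearly every letter, each by a small fraction of its length. So we cannot afford to guess the refinement itself. We shall guess a coarser graph, in which all but $O(\Delta)$ letters obey one fixed rule: on reading a long letter after only shorter ones, forget what has been read. The difficulty is that forgetting identifies vertices, and these identifications can propagate until nothing but $H$ is left.

### 3.1. Scales

We first replace lengths by quantities that the learner can compute without knowing the stations. The device is a shifted grid, as in Hochbaum and Maass (1985).

Let $\kappa=\lceil\log n\rceil$ and choose an integer $0\le\tau<2^\kappa$. If the tail of an edge of $H$ is at distance $d$ from the root, the *scale* of the edge is the largest $s\le\kappa$ such that $2^s$ divides $d+\tau$. For a path or word $t$, let $h(t)$ be the greatest scale of its edges, with $h(\varepsilon)=-1$.

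The distances along a segment $a$ are consecutive integers, and there are fewer than $2^\kappa$ of them. Hence $a$ has exactly one edge of scale $h(a)$, and
$$h(a)\ge\lfloor\log|a|\rfloor.\tag{1}$$

The *excess* of a letter $a$ is $\max\{0,\ h(u_a)-h(a)+1\}$. A letter is *light* if its excess is zero, and *heavy* otherwise. A light letter $a$ occurs only once in $w_a$.

LEMMA 4 *Let $H'$ be a regular refinement of $H$ with gain $\Delta$. There are a shift $\tau$ and matched frames $N',N$, with at most $3r$ letters, such that:*

1. *The total excess is at most $4\Delta$.*
2. *For every $R\subseteq A$, the product over $a\in R$ of the number of occurrences of $a$ in $w_a$ is at most $(4r)^{|R|}2^{5\Delta}$.*
3. *$N$ can be computed in polynomial time from $H$, $n$, $\tau$, and $O(\lambda\min\{\Delta,r\})$ further bits.*

**Proof:** Begin with the stations as frames, and call their segments *original*. For an original letter put
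$$q(a)=|a'|/|a|,\qquad \eta(a)=\max\{0,\ h(u_a)-\lfloor\log|a|\rfloor+1\}.$$
By (1), the excess of $a$ is at most $\eta(a)$.

*Choosing the shift.* For uniformly random $\tau$, a given edge has scale at least $s$ with probability at most $2^{-s}$. Writing $z=q(a)-1$, we obtain
$$\mathbf E\,\eta(a)\le\sum_{j\ge0}\min\{1,\ 2z\cdot2^{-j}\}.$$
The sum is at most $4z$ for $z\le1$, and at most $3+\log z$ for $z>1$. In both cases it is at most $4\log q(a)$. Fix $\tau$ with $\sum_a\eta(a)\le4\Delta$.

*Removing vertices.* Call $v\in N$ *extra* if it is not a junction of $H$. A single letter $p$ ends at such a vertex, and its partner $v'\in N'$ is not a junction either. Deleting $v$ and $v'$ from the frames therefore leaves matched frames. The letter $p$ disappears, the segments starting at $v$ acquire the prefix $p$, and those starting at $v'$ acquire the prefix $p'$. We identify surviving letters by their last edges, and $q$ and $\eta$ keep their original values.

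Perform such deletions as long as one of the following holds for some extra $v$:

(i) No segment of $H'$ starts at $v'$.

(ii) $q(p)<2$, and $p$ and all letters starting at $v$ are light.

We claim that light letters stay light, and that $h(u_a)$ does not increase for a heavy letter $a$. Since $h(a)$ cannot decrease, no excess increases. There are three cases.

- If $a'$ does not start at $v'$, its image is the same path as before, and $u_a$ can only become shorter.
- If $a'$ starts at $v'$ and $a$ is unchanged, then $a$ becomes $pa$ and $u_a$ becomes $u_p$. As $p$ is light, so is the new letter.
- If $a'$ starts at $v'$ and $a$ is changed, let $b$ be the first letter of $u_a$. It starts at $v$, so it is light. It is changed by Lemma 2, so $u_b$ ends with $p$. Thus
$$h(w_p)=h(p)<h(b)\le h(u_a),\tag{2}$$
and the new prefix does not raise $h(u_a)$.

This proves the claim and property 1.

When the deletions stop, every extra vertex is an endpoint of a heavy letter or the end of a letter with $q\ge2$. So there are at most $9\Delta$ extra vertices, and also at most $2r$.

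For property 2, let $a$ be heavy at the end, and hence throughout. Let $\ell$ and $s$ be the original values of $|a|$ and $h(u_a)$. The final $a'$ consists of the original $a'$ preceded by fewer than $3r$ original segments of $H'$. Each of these has $q<2$ by (ii), and its image has all scales below $s$ by (2). By (1), each therefore has length less than $2^{s+1}\le2^{\eta(a)}\ell$. Every occurrence of $a$ in $w_a$ uses at least $\ell$ edges. So the number of occurrences is at most
$$q(a)+3r\,2^{\eta(a)}\le4r\,q(a)\,2^{\eta(a)}.$$
This bound is trivial for light letters, and multiplying gives property 2.

*Moving vertices.* Since (i) no longer applies, a segment starts at the partner of each extra vertex $v$, and hence one starts at $v$. Suppose that all segments starting at $v$ begin with the same edge $g$, and that each of them has a later edge of greater scale. Then move $v$ forward along $g$, and move $v'$ along the edge over $g$ that leaves it. Neither new vertex was in a frame, so the frames remain matched.

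The move transfers $g$ from the front of the letters starting at $v$ to the end of $p$. The words $w_a$ stay the same, and no letter decreases in scale. A path $u_a$ gains an edge only if $a$ starts at $v$, and then the edge is $g$, whose scale is below $h(a)$. So properties 1 and 2 persist, and (i) remains inapplicable. Each move takes a vertex farther from the root, so we may continue until no move is possible.

Following segments from an extra vertex leads farther from the root until a junction is reached. Thus every segment lies within a segment of the smallest frame, which consists of the junctions alone. Now list the extra vertices by decreasing distance from the root. Each vertex $v$ is of one of two kinds.

- Two segments leave $v$ by different edges. Then $v$ is where two segments of the smallest frame diverge, and it is specified by two entries of $H$.
- Some segment $b$ starts at $v$ with its unique edge of scale $h(b)$. Then $v$ is found by walking backward from the last edge of $b$ to the first edge of that scale. The last edge of $b$ is an entry, or the only edge into a vertex listed earlier.

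As $H$ is tight, it has at most $3r$ entries. So each extra vertex costs $O(\lambda)$ bits, which proves property 3. ■

### 3.2. Forgetting without collapse

The next lemma concerns words only. A *right congruence* is an equivalence relation on $A^*$ preserved by appending letters. For $R\subseteq A$, call a word $ty$ *routine* if $y$ is a letter outside $R$ and $h(t)<h(y)$. Here $t$ may be empty.

LEMMA 5 *Let $w_a=u_aa$, for $a\in A$, be words of which none is a prefix of another. Suppose that some letter is changed, and let $X$ be the total excess. Then there are a set $R$ of at most $X$ letters containing all heavy letters, a letter $x$, and a right congruence $\sim$ such that $x\not\sim\varepsilon$, while every $w_a$ and every routine word is equivalent to $\varepsilon$.*

**Proof:** Let $\Lambda$ be the algebra of polynomials over $\mathbb F_2$ in the noncommuting variables $A$. For a letter $a$ and a word $t$, write $[at]=(a-1)t$. These elements are linearly independent and span a right ideal $V$, in which $[w]t=[wt]$. As in Fox (1953), telescoping gives
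$$w-1=\sum\{[z]: z\text{ is a nonempty suffix of }w\}.\tag{3}$$
Order words by length and then lexicographically. The *leading word* of a nonzero element of $V$ is the greatest $w$ such that $[w]$ occurs in it. Multiplying the element by a word $t$ appends $t$ to its leading word.

We use the following *reduction*, a form of the weak algorithm of Cohn (1985). Let $g_1,\dots,g_k$ generate a right submodule. While the leading word of some $g_j$ is that of another $g_i$ followed by a word $t$, replace $g_j$ by $g_j-g_it$. This terminates and preserves the submodule. At the end, the products $g_it$ with $g_i\ne0$ have distinct leading words. Hence they are linearly independent, and the leading word of any nonzero member of the submodule extends that of some $g_i$.

Let $x$ be a changed letter of least scale, and let $I_0$ be the right ideal generated by the elements $w_a-1$. Their leading words are the $w_a$, so they are already reduced. No $w_a$ is a prefix of the word $x$, and therefore $[x]\notin I_0$.

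For $s=0,1,\dots$ let $b_s$ be the number of letters with $h(a)<s\le h(u_a)$. We shall choose a set $R_s$ of at most $b_s$ letters, and obtain $I_{s+1}$ from $I_s$ by adding the generators
$$[ty]\qquad\text{with } t\ne\varepsilon,\quad h(t)<s=h(y),\quad y\notin R_s.\tag{4}$$
We must ensure that $[x]\notin I_{s+1}$, given that $[x]\notin I_s$.

Call a letter *low* if its scale is below $s$, and *high* otherwise. If $x$ is high, all low letters are unchanged. The generators (4) are then already in $I_0$, and we take $R_s=\emptyset$. So assume that $x$ is low.

Write $V=M\oplus M^+$, where the submodules $M$ and $M^+$ are spanned by the $[w]$ with a low and a high first letter, respectively. Let $M_0\subseteq M$ be spanned by the $[w]$ with only low letters. Put $J=I_s\cap M$.

*Step 1: $J$ is generated by a subset of $M_0$ and at most $b_s$ other elements.*

Let $k$ be the number of high letters. The generators of $I_s$ lie in $M_0$, except for the $k+b_s$ elements $w_a-1$ in which a high letter occurs. Reduce the projections of these elements to $M^+$, performing each operation on the elements themselves.

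At least $k$ projections remain nonzero. Indeed, their terms of length one span the terms of length one of the whole submodule that they generate, and by (3) these include $[a]$ for every high $a$. So at most $b_s$ of the elements now have projection zero. By the linear independence above, the others cannot take part in a combination that lies in $M$. This proves Step 1.

*Step 2: choosing $R_s$.*

Let $J_0=J\cap M_0$ and $Q=M_0/J_0$. The space $J_0$ is closed under multiplication by low letters. Cutting each word before its first high letter therefore gives
$$M/J_0\Lambda=Q\ \oplus\ \bigoplus_z Qz,$$
where $z$ ranges over the words with a high first letter. The image $\bar J$ of $J$ in this module meets $Q$ only in zero. By Step 1 it has at most $b_s$ generators.

Fix a well-ordered basis of $Q$. Order the resulting basis elements $\beta z$ first by $z$ and then by $\beta$, allowing $z=\varepsilon$. A nonzero $g\in\bar J$ has a leading term $\beta z$ with $z\ne\varepsilon$. The leading term of $gt$ is then $\beta zt$, because the component of $g$ in $Q$ contributes only terms $\beta_1z_1$ with $z_1$ a suffix of $t$. So reduction applies to the generators of $\bar J$. After reducing them, let $R_s$ consist of the first letters of the words $z$ in their leading terms. Then $|R_s|\le b_s$, and every nonzero element of $\bar J$ has a nonzero component in some $Qz$ with $z$ beginning in $R_s$.

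Suppose that $[x]=i+d$, with $i\in I_s$ and $d$ in the submodule generated by (4). Then $i$ lies in $M$, and hence in $J$. Its image in $\bar J$ is nonzero, since its component in $Q$ is the class of $[x]\notin J_0$. Its other components come from $d$, and their words $z$ begin outside $R_s$. This is a contradiction, so $[x]\notin I_{s+1}$.

To finish, let $I$ be the union of the $I_s$, and define $u\sim v$ by $u-v\in I$. Let $R$ consist of the heavy letters and all the $R_s$. A heavy letter $a$ is counted in $h(u_a)-h(a)$ of the numbers $b_s$, so $|R|\le X$. We have $w_a\sim\varepsilon$ and $x\not\sim\varepsilon$. A letter $y\notin R$ is light, so by (3) the element $w_y-1$ is $[y]$ plus generators of type (4). Hence $[y]\in I$. By (3) again, every routine word is equivalent to $\varepsilon$. ■

### 3.3. Assembling the guess

**Proof of Lemma 3:** Take $\tau$ and the frames from Lemma 4, and then $R$, $x$, and $\sim$ from Lemma 5. Thus $|R|\le\min\{4\Delta,3r\}$.

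For $a\in R$, start with $v_a=w_a$. While some $v_a$ has a proper prefix that is routine or equal to some $v_b$, delete that prefix. Each $v_a$ remains a nonempty suffix of $w_a$, and remains equivalent to $\varepsilon$. Undoing the deletions shows that each $w_a$ with $a\in R$ is a concatenation of routine words and final words $v_b$. For $a\notin R$, the word $w_a$ is itself routine.

Let $m_a$ be the number of occurrences of $a$ in the final $v_a$. Let $U$ contain the word $x$ and, for all $a,b\in R$, the prefix of $v_b$ ending at its $m_a$-th occurrence of $a$, if there is one. This set contains every $v_a$, and it has $O(r^2)$ members, each of length at most $n$.

We distinguish these words by fingerprints (Fredman et al., 1984; Karp & Rabin, 1987). Read a word as a number in base $|A|+1$ with nonzero digits. By Chebyshev's estimate, a nonzero integer of $k$ bits has a prime non-divisor of magnitude $O(k)$. Applying this to the product of all pairwise differences gives a prime $P=n^{O(1)}$ such that the residue $f(t)$ of $t$ modulo $P$ is one-to-one on $U$. Applying it to the residues gives a prime $P_1=O(r^4\log n)$ such that $f_1(t)=f(t)\bmod P_1$ is also one-to-one on $U$.

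Define a complete deterministic automaton $K$ over $A$ with initial state $0$. Let $t$ be the word read since the last visit to $0$. The state records $h(t)$, $f(t)$, and the number of occurrences in $t$ of each $a\in R$, counted up to $m_a+1$. On the next letter $a$, the automaton returns to $0$ in exactly two cases:

- $a\notin R$ and $h(t)<h(a)$;
- $a\in R$, the word $ta$ has exactly $m_a$ occurrences of $a$, and $f_1(ta)=f_1(v_a)$.

A routine word leads from $0$ to $0$, because all its nonempty suffixes are routine. So does each $v_b$, because a first premature return would exhibit a proper prefix that is routine or equal to some $v_a$. Therefore every $w_a$ leads from $0$ to $0$. The letter $x$ does not: otherwise $x$ would be routine or equal to $v_x$, and so equivalent to $\varepsilon$.

Let $G$ be the graph that runs $H$ and $K$ together from the root and $0$. Whenever it traverses an edge into $N$, it feeds $K$ the letter ending with that edge. Clearly $G\to H$.

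A path from the root of $H'$ consists of complete segments and a remainder determined by its end vertex. After each complete segment, $K$ is in state $0$. Hence $H'\to G$, and $G$ is positive.

In particular, every vertex of $N$ can be reached with $K$ in state $0$. Going in this way to the start of the segment $x$, and then following $x$, reaches the end of $x$ with $K$ in another state. Hence $H\not\to G$, and $G$ is useful.

To specify $G$ it suffices to give $\tau$, $P$, $P_1$, the description of $N$, and the triples $(a,m_a,f_1(v_a))$ for $a\in R$. Write all numbers in a self-delimiting binary code. By Lemma 4,
$$\sum_{a\in R}\log m_a\le|R|\log(4r)+5\Delta,$$
so the total length is as claimed. A string of $m$ bits specifies an automaton with $(\kappa+2)2^{O(m)}$ states, which gives the time bound. Malformed strings are decoded as $H$. ■

## 4. Application to CLASSIC

CLASSIC also has roles that need not be functions, and these may not occur within SAME-AS. Call their edges *role edges*. A graph is *legal* if all paths from the root to any given vertex use the same sequence of role edges. Graphs of descriptions are legal, and products and pruning preserve legality.

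Vertices may also carry labels from a lattice, in which greater means more general. Subsumption then requires, in addition, that each vertex be mapped to one with a smaller or equal label. We assume that the lattice has polynomial depth and that the immediate generalizations of a label can be listed in polynomial time. Sets of primitives from a given vocabulary qualify, so this covers descriptions built from AND, ALL, SAME-AS, and PRIM.

THEOREM 2 *The bounds of Theorem 1 hold for legal labeled graphs, using only legal queries, when the learner is given one positive example to start from.*

Frazier and Pitt obtain such an example from one more equivalence query, on an inconsistent description.

**Proof:** Start from the pruned example, and ignore labels at first. The candidates in line 2 map to $H$, but they may be illegal. We replace each by polynomially many legal ones.

A *block* of $H$ consists of the vertices reached through one given sequence of role edges. Its first vertex is the head of the last of these edges, or the root if there are none. Take a block $B$ and a vertex $g$ of a candidate $G$ lying over the first vertex of $B$. Form $G[B,g]$ from $H$ by replacing $B$ with the part of $G$ reachable from $g$ along attribute edges. Give each role edge leaving that part its own copy of the portion of $H$ beneath the corresponding edge. The result is legal and has polynomial size.

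Suppose that $G$ is useful. Then some two vertices of $G_*$ have the same image in $H$ but not in $G$. Choose a block $B$ over which this happens, with no such block above it. All paths from the root of $G_*$ that enter $B$ then do so at the same vertex $g$ of $G$. As $G_*$ is legal, two paths that end together beneath $B$ leave it by the same role edge of $G_*$, and so enter the same copy. Hence $G[B,g]$ is positive. It still separates the two vertices, so it is useful.

Consequently, when none of the new candidates is useful, none of the old ones is. This is all that the proof of Theorem 1 requires.

For labels, let every query inherit its labels from the current hypothesis, to which it maps. It is then positive exactly when its unlabeled graph is. Before each equivalence query, generalize the labels of $H$ one step at a time for as long as $H$ stays positive. The admissible labels at a vertex are the common lower bounds of the labels of its preimages in $G_*$. They are closed under join, so the process reaches the greatest one.

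It follows that $H$ subsumes every positive example to which it maps as an unlabeled graph. So every counterexample is useful in the unlabeled sense, and the count is unchanged. ■

COROLLARY 1 *Given $n$ and $r$, the graphs of Theorems 1 and 2 can be PAC-learned in polynomial time from membership queries and*
$$O\left(\frac{r\log(2r)+\log(1/\delta)}{\epsilon}\right)$$
*random examples, with error at most $\epsilon$ and confidence $1-\delta$.*

**Proof:** Draw examples one at a time, and use each misclassified example as the answer to the pending equivalence query. The hypotheses only grow and stay within the target, so their error never increases. If the final error exceeds $\epsilon$, then every draw was a counterexample with conditional probability above $\epsilon$, and yet only $O(r\log 2r)$ counterexamples occurred. For a sample of the stated size, the Chernoff bound makes this less likely than $\delta$. ■

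## 5. The Insufficiency of Fewer Counterexamples

In this section the learner may be randomized, may take unlimited time, may query graphs of any size, and may propose any set of graphs as a hypothesis.

THEOREM 3 *For every integer $c\ge1$ there is a $\gamma>0$ such that the following holds for all large $n$ and all $1\le r\le n$. Suppose that a learner makes at most $n^c$ membership queries and identifies, with probability at least $2/3$, each graph of size at most $n$ and rank at most $r$ over $r$ attributes. Then for some target and teacher it receives, with probability at least $1/2$, at least*
$$\gamma\,r\log\left(2+\min\left\{\frac r{\log n},\ \frac nr\right\}\right)-1$$
*counterexamples.*

Taking $n=r^2$ gives $\Omega(r\log r)$. The proof extends the hidden-partition argument of Frazier and Pitt (their Theorem 5) to a sequence of hidden choices.

LEMMA 6 *Consider a tree of graphs whose leaves are permitted targets, all at depth $t\le n$. Suppose that each internal node $H$ has at least $n^{c+2}$ children, and that:*

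1. *each child maps to $H$, and $H$ maps to no child;*
2. *if two distinct children map to a graph $G$, then $H\to G$.*

*Then for some target and teacher the learner receives at least $t$ counterexamples, with probability at least $1/2$.*

**Proof:** Choose a path $H_0,\dots,H_t$ from the root of the tree by independent uniform choices, and let $H_t$ be the target. Treat the final output as one more hypothesis.

Consider the following run, cut off if it exceeds $n^c$ membership queries. After $i<t$ counterexamples, a query $G$ is called positive exactly when $H_i\to G$. If the next hypothesis rejects $H_{i+1}$, return $H_{i+1}$ as a positive counterexample. Otherwise return, as a negative counterexample, the first other child of $H_i$ that the hypothesis accepts.

There is no such child only if $H_{i+1}$ is the sole child accepted. The hypothesis is independent of the choice of $H_{i+1}$, so this has probability at most $n^{-c-2}$ at each stage.

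All positive answers are correct. Now let $G$ be declared negative. For some $j$, the graph $G$ is determined by the learner's coins and $H_0,\dots,H_j$, and $H_j\not\to G$. For a negative counterexample this holds with $j=i+1$, since by conditions 1 and 2 no child maps to another. As long as the current node does not map to $G$, at most one of its children does. So $H_t\to G$ has probability at most $tn^{-c-2}$.

At most $n^c+t$ graphs are declared negative. Except with probability $3/n$, therefore, the run agrees with a truthful teacher and the first $t$ hypotheses are wrong. So with probability at least $2/3-3/n$ the learner succeeds, and does so only after $t$ counterexamples. Averaging over the paths gives a fixed target. ■

**Proof of Theorem 3:** Put $k=2c+4$ and $\rho=r/\log n$. The root of the tree is one vertex with $r$ loops, and all graphs in the tree will have rank $r$.

*Case 1: $\rho\le16k^2$.* Choose a prime $p$ between $\sqrt n$ and $2\sqrt n$. At each level take $k+1$ unused attributes $a,b_1,\dots,b_k$. Replace their loops by an $a$-cycle of length $p$ through the root and, for each $j$, a $b_j$-edge from the root to any vertex of this cycle. This gives $p^k\ge n^{c+2}$ children, and condition 1 is clear.

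If a child maps to $G$, the image of the cycle has length $p$ or $1$. In the first case $G$ determines the child, and in the second the parent maps to $G$. So condition 2 holds. We obtain $t=\lfloor r/(k+1)\rfloor$ levels, with graphs of size $O(r\sqrt n)\le n$. This suffices, since $\rho$ is bounded.

*Case 2: $\rho>16k^2$ and $r\le n/4$.* Each graph will consist of $r$ cycles that meet only at the root. They spell words $W_1,\dots,W_r$ with distinct first symbols. Such a graph maps to $G$ exactly when every $W_i$ leads from the root of $G$ back to the root. Let
$$m=\left\lceil\frac{k\log n}{\log\rho}\right\rceil\le\frac{2k\log n}{\log\rho}.$$

A child is determined by a set $S$ of $m$ indices, chosen among those of the $\lceil r/2\rceil$ shortest words. Fix a cyclic permutation $\pi$ of $S$, and simultaneously replace
$$W_i\quad\text{by}\quad W_{\pi(i)}W_i\qquad(i\in S).$$
The first symbols remain distinct. The child maps to its parent. The parent does not map to the child, since the old $W_{\pi(i)}$ now ends inside a cycle. The number of children is at least
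$$(r/2m)^m\ge(\rho/4k)^m\ge\rho^{m/2}\ge n^{c+2}.$$

For condition 2, suppose that the parent does not map to $G$. Let $D\ne\emptyset$ be the set of $i$ for which the old $W_i$ does not return to the root of $G$. If the child given by $S$ maps to $G$, then $D\subseteq S$. Moreover, if $W_{\pi(i)}$ and $W_{\pi(i)}W_i$ both return to the root, then so does $W_i$. So $D$ is closed under $\pi$, and hence $D=S$. Thus at most one child maps to $G$.

Each level multiplies the total length of the words by at most $1+2m/r$, and the size of a graph is at most twice that length. We can therefore afford
$$t=\left\lfloor\frac r{2m}\ln\frac n{2r}\right\rfloor$$
levels, so that
$$t+1=\Omega\left(\frac{r\,\log\rho\,\log(n/r)}{k\log n}\right).$$
The two logarithms in the numerator sum to $\log(n/\log n)$. The larger is thus $\Omega(\log n)$, and the smaller gives the stated bound.

Finally, for $r>n/4$, apply Case 2 with rank $\lfloor n/4\rfloor$. ■

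## 6. Summary

We have shown that an efficient learner of equivalence graphs needs $\Theta(r\log r)$ counterexamples for $r$ SAME-AS statements, in the worst case over all sizes. The two bounds have the same explanation. The segments of the hypothesis can double in length about $r\log n$ times in all. Guessing a doubling costs about $\log r$ bits, and a polynomial-time learner can guess $O(\log n)$ bits at once. So each counterexample is worth about $\log n/\log r$ doublings, and the size cancels.

Three questions remain. Our bounds differ by up to a factor $\log\log n$ when $r$ lies between $\log n/\log\log n$ and $(\log n)^{1+o(1)}$. The polynomial in **Guesses** has large degree, and we do not know how small it can be made. Finally, Theorem 2 assumes that generalizations of a label can be listed, so it leaves out constructs such as ONE-OF over an unknown vocabulary.
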